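# Sharp Limits of Coupled Damping on the Local Convergence Rate of Weakly Coupled Electromechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far energy shaping with coupled damping can raise the local exponential convergence rate of weakly coupled electromechanical systems. We study the static control laws of Javanmardi, Borja, Yazdanpanah and Scherpen at a set point where the shaped energy has a positive definite Hessian. With $n$ mechanical degrees of freedom and one electrical state, no tuning exceeds $(2n+1)^{1/(2n)}$ times the geometric mean of the natural frequencies, and this constant is optimal. With $m\ge2$ electrical states, the limit disappears under a rank condition that holds for almost all plant data. For every prescribed electrical damping, the best rate is then asymptotic to an explicit constant times $g^{(m-1)/(2n+m-1)}$ as the electrical gain $g$ grows. Such rates require violating the condition that preserves the port-Hamiltonian structure. Finally, we compute the best rates for an optical switch and a magnetic levitation system.

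*Keywords:* Electromechanical systems, Port-Hamiltonian systems, Coupled damping, Convergence rate, Pole assignment.

## 1. Introduction

In electrostatic microactuators and magnetic levitation devices, the input acts on an electrical subsystem that interacts with the mechanical one only through the stored energy. Such electromechanical (EM) systems are called weakly coupled. Their transients are hard to shape because the controller cannot apply a damping force directly.

Coupled damping, introduced for mechanical systems in [2], is one remedy. In [1], it is combined with energy shaping to obtain static controllers for weakly coupled EM systems in the port-Hamiltonian (pH) framework. The authors of [1] argue that coupled damping changes the convergence rate, and they report better transients in simulation. They also observe that preserving the pH structure can be conservative. Neither effect is quantified there.

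Several works address convergence rates of pH systems. Tuning rules for mechanical systems are given in [3]. The contraction test of [4], used in [1], is improved in [5], and [6] characterizes the best rate that one constant metric certifies for all Hamiltonians with given curvature bounds. These results give rates that a design guarantees, not the best rate over all tunings. The latter problem is classical for viscous damping, where the geometric mean of the natural frequencies is an upper bound [7]; see also [8]. Optimal rates have also been studied for a two-mass benchmark [9], for polynomials subject to one affine constraint [10], and for single-mode piezoelectric shunts [11].

This paper treats the corresponding problem for the control laws of [1], with $n$ mechanical degrees of freedom and $m$ electrical states. The results concern the local rate at a set point where the shaped energy has a positive definite Hessian. Our contributions are the following:

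- For $m=1$, we prove a rate limit that is independent of all gains and has the optimal constant for every $n$ (Theorem 2). For $n=m=1$ we find the best rate exactly. If such a device is underdamped and its electrical damping is adjustable, coupled damping gains at most a factor of three (Proposition 1).
- For $m\ge2$, under a generic rank condition, we construct arbitrarily fast controllers and determine the optimal growth of the rate with the electrical gain, including the constant (Theorem 3). The electrical interconnection and damping may be prescribed. The rank condition cannot be replaced by controllability (Section 6.3).
- For $m\ge2$, we characterize all assignable spectra when the electrical interconnection is zero, the electrical damping is adjustable, and one combination of electrical states controls the mechanical subsystem (Theorem 4).

In contrast, an inequality of Davies and Simon [12] bounds the rate of all tunings that preserve the pH structure (Proposition 2). Hence, for the plants of Theorem 3, preserving this structure costs an unbounded factor.

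Our upper bound follows the idea of [7] of comparing roots with coefficients that damping cannot change. The main work lies in the matching construction. Linearizing a pole placement map at a degenerate feedback is an idea from [13, 14], and Theorem 4 is related to the compensators of [15]. Those results do not apply here, because the electrical feedback must come from a positive definite energy and the position feedback is fixed by the coupling and the electrical damping and interconnection.

Section 2 collects auxiliary results, and Section 3 states the problem. Section 4 proves the upper bounds, and Section 5 constructs the fast controllers. Examples and conclusions follow in Sections 6 and 7.

*Notation.* $\Pi_d$ is the space of real polynomials of degree at most $d$, and $f_j$ is the coefficient of $s^j$ in $f$. The adjugate is $\operatorname{adj}$, and $\mathbf 1$ is a vector of ones. We write $x_+=\max\{x,0\}$, and $a\sim b$ if $a/b\to1$.

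## 2. Preliminaries

### 2.1 Decay rates

For $N\ge2$ and $\theta>0$, define
$$\psi_\theta(\sigma)\triangleq\sigma^{N-1}\big(\theta-(N-1)\sigma\big).$$
This function increases from $0$ to $(\theta/N)^N$ on $[0,\theta/N]$.

**Lemma 1.** *Let $f$ be a real monic polynomial of degree $N$ whose roots have real part at most $-\sigma<0$, and let $\theta=f_{N-1}$. Then $\sigma\le\theta/N$, and*
$$f_0\ge\psi_\theta(\sigma)\ge\frac{\theta}{N}\sigma^{N-1},\qquad 0<f_j\le\binom Nj f_0\,\sigma^{-j}.\tag{1}$$

**Proof.** Write the real parts of the roots $\lambda_i$ as $-\sigma(1+t_i)$ with $t_i\ge0$. Then $\theta=\sigma(N+\sum t_i)$, and
$$f_0=\prod|\lambda_i|\ge\sigma^N\Big(1+\sum t_i\Big)=\psi_\theta(\sigma).$$
The second inequality follows from $\sigma\le\theta/N$. A monic Hurwitz polynomial has positive coefficients, and their upper bound follows from $f/f_0=\prod(1-s/\lambda_i)$. $\square$

For $0<\sigma\le\theta/N$, the first inequality in (1) is an equality for
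$$f^{\sigma,\theta}(s)\triangleq(s+\sigma)^{N-1}\big(s+\theta-(N-1)\sigma\big).\tag{2}$$

The next result is used only in Proposition 2.

**Theorem 1** ([12, Theorem 6.3]). *If $B\in\mathbb C^{N\times N}$ is invertible and $B+B^*\succeq0$, then $B$ has an eigenvalue $\lambda$ with $|\lambda|\,\|B^{-1}\|\le\cot(\pi/(4N))$.*

### 2.2 Controllability and observability

**Definition 1.** Let $\Lambda(s)=s^2I+s\Lambda_1+\Lambda_0$ be real and of size $d\times d$. The pair $(\Lambda,B)$ is *controllable* if $[\Lambda(s)\ \ B]$ has rank $d$ for every $s\in\mathbb C$.

This is the Hautus test for $\ddot q+\Lambda_1\dot q+\Lambda_0q=Bu$. Part (ii) below is a version of the classical reduction to a single input [15, 16].

**Lemma 2.** *Let $b\in\mathbb R^d$ be nonzero.*

*(i) If $(\Lambda,b)$ is controllable and $w=\operatorname{adj}(\Lambda)b$, then $(y_0,y_1)\mapsto(y_0+sy_1)w(s)$ is a bijection from pairs of real row vectors onto $\Pi_{2d-1}$.*

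*(ii) If $(\Lambda,B)$ is controllable and $\Lambda_0$ is invertible, then $(\Lambda+sBW,b)$ is controllable for some real $W$.*

**Proof.** (i) If $(y_0+sy_1)w=0$, the output $y_0q+y_1\dot q$ has zero transfer function. It then vanishes on the reachable space, so $y_0=y_1=0$. The map is thus injective, and both spaces have dimension $2d$.

(ii) The case $d=1$ is trivial. For $d\ge2$, a complex $W$ fails if and only if there are $s$ and $\xi\ne0$ with
$$\xi^\top b=0,\qquad \xi^\top\Lambda(s)+s\,\xi^\top BW=0.$$
Up to scaling of $\xi$, the pairs $(s,\xi)$ satisfying the first equation form a variety of dimension $d-1$. If $s\,\xi^\top B=0$, the hypotheses exclude the second equation. Otherwise, it imposes $d$ independent affine conditions on $W$. The failing matrices therefore lie in a proper algebraic set, which cannot contain all real matrices. $\square$

**Lemma 3.** *Let $E\in\mathbb R^{m\times m}$ satisfy $E+E^\top\succ0$, and let $v,\tilde v\in\mathbb R^m$ be linearly independent. For symmetric $S$, set $v_j=(E^{-\top}S)^jv$. The matrices $S$ for which both*
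$$(v_0,v_1,v_2,\dots,v_{m-1})\quad\text{and}\quad(v_0,\tilde v,v_2,\dots,v_{m-1})$$
*are bases form a dense cone in the symmetric matrices.*

**Proof.** Both determinants are homogeneous polynomials in $S$. It suffices to find one $S$ for which $v_1=\tilde v$ and the first list is a basis.

Among the symmetric solutions of $Sv=E^\top\tilde v$, choose one that maximizes the dimension $r$ of $\mathcal V=\operatorname{span}\{v_j:j\ge0\}$. Then $r\ge2$, and $v_0,\dots,v_{r-1}$ is a basis of $\mathcal V$. Suppose that $r<m$. Within $\{v_0,\dots,v_{r-2}\}^\perp$, each of the conditions $\xi^\top v_{r-1}=0$ and $E^{-\top}\xi\in\mathcal V$ defines a proper subspace. For the latter, note that a nonzero $\xi\in\mathcal V^\perp$ violates it, since $\xi^\top E^{-\top}\xi>0$.

Take $\xi$ outside both subspaces. Replacing $S$ by $S+\xi\xi^\top$ preserves $v_0,\dots,v_{r-1}$ and adds $(\xi^\top v_{r-1})E^{-\top}\xi\notin\mathcal V$ to $v_r$. This contradicts maximality. $\square$

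## 3. Modeling and Problem Formulation

The state is $\eta=(q,p,x_{\tt e})\in\mathbb R^n\times\mathbb R^n\times\mathbb R^m$, and $N\triangleq2n+m$. Following [1], the plant is
$$\dot q=\nabla_p\mathcal H,\qquad \dot p=-\nabla_q\mathcal H-R_{\tt m}\nabla_p\mathcal H,\qquad \dot x_{\tt e}=(J_{\tt e}-R_{\tt e})\nabla_{x_{\tt e}}\mathcal H+G_{\tt e}u,\tag{3}$$
with the smooth energy
$$\mathcal H=\tfrac12p^\top M^{-1}(q)p+V(q)+\tfrac12x_{\tt e}^\top\Psi(q)x_{\tt e}.$$
Here $M,\Psi\succ0$, $R_{\tt m},R_{\tt e}\succeq0$, $J_{\tt e}=-J_{\tt e}^\top$, and $G_{\tt e}$ is invertible. We fix a set point $\eta_{\tt d}$ with $p_{\tt d}=0$ and $\nabla_q\mathcal H(\eta_{\tt d})=0$.

### 3.1 Controllers with coupled damping

The first design of [1] is
$$u=G_{\tt e}^{-1}\big\{-E\,\nabla\Phi(x_{\tt e})-K_{\tt e}\Psi(q)x_{\tt e}+D_{\tt d}M^{-1}(q)p\big\},\tag{4}$$
where $\bar R_{\tt e}\triangleq R_{\tt e}+K_{\tt e}\succ0$ and $E\triangleq\bar R_{\tt e}-J_{\tt e}$. The $C^2$ function $\Phi$ shapes the energy, and $D_{\tt d}\in\mathbb R^{m\times n}$ is the coupled damping.

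The closed loop is $\dot\eta=\mathcal F_{\tt d}\nabla\mathcal H_{\tt d}$ with $\mathcal H_{\tt d}=\mathcal H+\Phi$. Its Jacobian at $\eta_{\tt d}$ is $\mathcal F_{\tt d}\mathcal Q$, where
$$\mathcal F_{\tt d}=\begin{bmatrix}0&I&0\\-I&-R_{\tt m}&0\\0&D_{\tt d}&-E\end{bmatrix},\qquad \mathcal Q\triangleq\nabla^2\mathcal H_{\tt d}(\eta_{\tt d})=\begin{bmatrix}K&0&\Upsilon\\0&M^{-1}&0\\\Upsilon^\top&0&P\end{bmatrix}.\tag{5}$$
The plant fixes the stiffness $K$, the mass $M=M(q_{\tt d})$ and the coupling $\Upsilon$. As in [1], we assume $K\succ0$. The target dynamics are pH, that is, $\mathcal F_{\tt d}+\mathcal F_{\tt d}^\top\preceq0$, exactly when
$$D_{\tt d}^\top\bar R_{\tt e}^{-1}D_{\tt d}\preceq4R_{\tt m}.\tag{6}$$

**Definition 2.** The controller (4) is *admissible* if $\nabla\mathcal H_{\tt d}(\eta_{\tt d})=0$ and $\mathcal Q\succ0$. Its *rate* and *electrical gain* are
$$\sigma\triangleq-\max\{\operatorname{Re}\lambda:\lambda\in\operatorname{spec}(\mathcal F_{\tt d}\mathcal Q)\},\qquad g\triangleq\operatorname{tr}(\bar R_{\tt e}P).$$

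When positive, $\sigma$ is the supremum of the exponents in local exponential estimates for the nonlinear closed loop. The gain is the sum of the electrical decay rates with the mechanical part clamped. Quadratic functions $\Phi$ realize every $P\succ\Upsilon^\top K^{-1}\Upsilon$.

In [1], admissibility is supplemented by $K_{\tt e}\succeq0$ and by either (6) or a contraction test. Our upper bounds therefore cover those controllers. We say explicitly when $\bar R_{\tt e}\succ0$ is treated as freely adjustable. The problem is to maximize $\sigma$ over admissible controllers.

### 3.2 The characteristic polynomial

A linear change of mechanical coordinates gives $M=I$, which we assume unless $M$ is displayed. Let $\omega_1^2\le\dots\le\omega_n^2$ be the eigenvalues of $K$, and define
$$L(s)\triangleq s^2I+sR_{\tt m}+K,\qquad\tau\triangleq\operatorname{tr}R_{\tt m},\qquad\kappa\triangleq\prod_j\omega_j^2,\qquad\kappa_{\tt e}\triangleq\kappa\,\frac{\det E}{\det\bar R_{\tt e}}.$$
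Eliminating $p$ shows that the characteristic polynomial of $\mathcal F_{\tt d}\mathcal Q$ is
$$f(s)=\det\begin{bmatrix}L(s)&\Upsilon\\E\Upsilon^\top-sD_{\tt d}&sI+EP\end{bmatrix}.\tag{7}$$
Two of its coefficients do not depend on $D_{\tt d}$:
$$f_{N-1}=g+\tau,\qquad f_0=\kappa\det E\,\det(P-\Upsilon^\top K^{-1}\Upsilon).\tag{8}$$

**Remark 1.** Every pair $(K,\Upsilon)$ arises from a plant (3) defined near $q_{\tt d}=0$. Take the first unit vector as the electrical set point. Let $\Psi=I+\sum q_i\Psi_i$, where $\Psi_i$ is symmetric and its first row is the $i$th row of $\Upsilon$, and let $V=\frac12q^\top Kq-\frac12\sum q_i\Upsilon_{i1}$.

**Remark 2.** The second design of [1] uses a constant matrix $\Gamma$ and a function $\varphi(x_{\tt e})$, and shapes the energy through $x_{\tt e}+\Gamma^\top q$. In the coordinates $(q,p,x_{\tt e}+\Gamma^\top q)$, its closed loop has the form (5) with
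$$K=\nabla^2V+\Gamma\,\nabla^2\varphi\,\Gamma^\top,\qquad\Upsilon=-\Gamma\,\nabla^2\varphi.$$
All results below thus apply to that design for fixed $(\Gamma,\varphi)$.

## 4. Limits on the Convergence Rate

### 4.1 A bound for all admissible controllers

The next theorem shows that the gain drops out of the bound when there is one electrical state.

**Theorem 2.** *Every admissible controller with $\sigma>0$ satisfies*
$$\psi_{g+\tau}(\sigma)\le\kappa_{\tt e}\Big(\frac gm\Big)^m,\qquad\sigma^{N-1}\le N\kappa_{\tt e}\frac{g^{m-1}}{m^m}.\tag{9}$$
*In particular, if $m=1$, then*
$$\sigma\le(2n+1)^{1/(2n)}(\omega_1\cdots\omega_n)^{1/n}.\tag{10}$$
*For every $n$, the constant in (10) is the smallest one valid for all plants, even if $R_{\tt m}\succ0$ and $K_{\tt e}=0$ are required.*

**Proof.** The matrix $\bar R_{\tt e}(P-\Upsilon^\top K^{-1}\Upsilon)$ has positive eigenvalues with sum at most $g$. By (8) and the inequality of arithmetic and geometric means,
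$$0<f_0\le\kappa_{\tt e}(g/m)^m,\tag{11}$$
with strict inequality if $\Upsilon\ne0$. Lemma 1 and $\tau\ge0$ give (9). If $m=1$, then $J_{\tt e}=0$ and $\kappa_{\tt e}=\kappa$, which gives (10).

For optimality, let $N=2n+1$ and $\omega_j=\tan\frac{(2j-1)\pi}{2N}$. At $s=i\nu$, the even part of $(s+1)^N$ equals $(1+\nu^2)^{N/2}\cos(N\arctan\nu)$. This even part is therefore $N\chi$, where $\chi=\prod_j(s^2+\omega_j^2)$. Setting $s=0$ gives $N\kappa=1$, so the right side of (10) equals one.

Take $K=\operatorname{diag}(\omega_j^2)$, $R_{\tt m}=0$, $\Upsilon=\mathbf 1$, $\bar R_{\tt e}=R_{\tt e}=\varepsilon$ and $P=N/\varepsilon$. This choice is admissible for small $\varepsilon>0$. With $D_{\tt d}=[d_1\ \cdots\ d_n]$,
$$f=(s+N)\chi+\sum_j(sd_j-\varepsilon)\frac{\chi}{s^2+\omega_j^2}.$$
By Lagrange interpolation in $s^2$, there are $d_j$, independent of $\varepsilon$, for which $f$ and $(s+1)^N$ have the same odd part. Then $f\to(s+1)^N$ and $\sigma\to1$ as $\varepsilon\to0$. The same limit holds with $R_{\tt m}=\varepsilon I$. $\square$

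**Remark 3.** Suppose that $M$ is constant and a tracking controller of [1] contracts distances at rate $\lambda$ in a constant metric. Every frozen Jacobian then has the form (5) and rate at least $\lambda$. Hence (9) and (10) also bound $\lambda$, with the data evaluated at any point of the contraction region where $\nabla^2\mathcal H_{\tt d}\succ0$.

### 4.2 One mechanical and one electrical coordinate

Both applications in [1] have $n=m=1$. For this case, set
$$\omega=\sqrt{K/M},\qquad\zeta=\frac{R_{\tt m}}{2M\omega},\qquad\varrho=\frac{\bar R_{\tt e}\Upsilon^2}{M\omega^3}.$$

**Proposition 1.** *Let $n=m=1$ and $\Upsilon\ne0$.*

*(i) For prescribed $\bar R_{\tt e}$, the supremum of the admissible rates is*
$$2\omega\cos\Big(\tfrac13\arccos\big(-\min\{\zeta+\varrho/2,\,1\}\big)\Big).\tag{12}$$

*(ii) If $\zeta<1$, $D_{\tt d}=0$ and $\bar R_{\tt e}>0$ is adjustable, the largest rate is $\omega\big(\zeta+\sqrt{(1-\zeta^2)/3}\big)$.*

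*Consequently, for $\zeta<1$ and adjustable $\bar R_{\tt e}$, coupled damping raises the best rate by a factor of at most three, with equality at $\zeta=0$.*

**Proof.** Scale time so that $\omega=1$. Then
$$f=(s+a)(s^2+2\zeta s+1)+ds-\varrho,$$
where $a>\varrho$ is arbitrary and $d$ is a nonzero multiple of $D_{\tt d}$.

(i) The assignable cubics are those with $f_0>0$ and $f_2-f_0=2\xi$, where $\xi=\zeta+\varrho/2$. If $\sigma>1$, Lemma 1 yields
$$2\xi\le2\sigma^3-(\sigma^2-1)f_2\le3\sigma-\sigma^3.$$
The last expression decreases from $2$ on $[1,\infty)$, and (12) is the point where it equals $2\min\{\xi,1\}$. This proves the upper bound. For $\xi\le1$, a triple root attains it. For $\xi>1$, every $\sigma\in(0,1)$ is attained by $(s+\sigma)^2(s+\ell)$ with $\ell=2(\xi-\sigma)/(1-\sigma^2)>1$.

(ii) Now $f_1=1+2\zeta f_2-4\zeta^2$. The polynomial $f(s-\sigma)$ has nonnegative coefficients. For $\sigma>\zeta$, the bound $f_2\ge3\sigma$ gives
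$$0\le f'(-\sigma)\le1-\zeta^2-3(\sigma-\zeta)^2.$$
With $\delta=\sqrt{(1-\zeta^2)/3}$, the choice $a=\zeta+3\delta$, $\varrho=8\delta^3$ gives $f=(s+\zeta+\delta)^3$. It is admissible because $a-\varrho=f_0>0$.

Finally, (12) is at most $\sqrt3$, and $\zeta+\delta\ge1/\sqrt3$. Both become equalities for $\zeta=0$, the former as $\varrho\to0$. $\square$

Part (i) reduces to a problem with one affine constraint, a class treated in general in [10].

### 4.3 Controllers that preserve the pH structure

Under (6), the rate is bounded independently of the gains for every $m$. This is a direct consequence of Theorem 1.

**Proposition 2.** *Every admissible controller satisfying (6) has $\sigma\le\omega_1\cot(\pi/(4N))$.*

**Proof.** The matrix $B=-\mathcal Q^{1/2}\mathcal F_{\tt d}\mathcal Q^{1/2}$ satisfies the hypotheses of Theorem 1, and its eigenvalues have modulus at least $\sigma$. Let $Ky=\omega_1^2y$ with $|y|=1$, and set $\xi_1=(y/\omega_1,0,0)$ and $\xi_2=(0,y,0)$. The vectors $\mathcal Q^{1/2}\xi_i$ have unit length, and $-\mathcal F_{\tt d}^{-1}\xi_2=\omega_1\xi_1$. Thus $\|B^{-1}\|\ge-\xi_1^\top\mathcal F_{\tt d}^{-1}\xi_2=1/\omega_1$. $\square$

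## 5. Control Design with Several Electrical States

### 5.1 Prescribed electrical damping

We first keep $J_{\tt e}$ and $\bar R_{\tt e}$ fixed, so the restriction $K_{\tt e}\succeq0$ of [1] can be respected. We work under the following condition.

**Assumption 1.** The matrix $K$ has a simple eigenvalue $k$, with unit eigenvector $y$, such that
$$\operatorname{rank}\begin{bmatrix}L(s)&\Upsilon\\y^\top&0\end{bmatrix}=n+1\qquad\text{for all }s\in\mathbb C.$$

In words, the mechanical subsystem with input $x_{\tt e}$ and output the modal coordinate $y^\top q$ has no invariant zeros. For $n=1$, this means $\Upsilon\ne0$.

For $m\ge2$, Assumption 1 holds for almost all $(R_{\tt m},K,\Upsilon)$. Indeed, for almost all $(R_{\tt m},K)$, the eigenvalues of $K$ and the roots of $\det L$ are simple. Failure requires $\xi\ne0$ with $\xi^\top L(s)\in\mathbb Cy^\top$ and $\xi^\top\Upsilon=0$. Up to scaling of $\xi$, the first condition gives one point for each $s$, or at most a line at a root of $\det L$. It thus defines a set of dimension one. The second imposes $m\ge2$ linear conditions on $\Upsilon$, so the failing $\Upsilon$ lie in a proper algebraic set.

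**Theorem 3.** *Let $m\ge2$ and let Assumption 1 hold. Fix any $J_{\tt e}$ and any $\bar R_{\tt e}\succ0$. The supremum $\sigma^\star(g)$ of the rates of admissible controllers with gain $g$ satisfies*
$$\sigma^\star(g)\sim\Big(\frac{\kappa_{\tt e}}{m^m}\,g^{m-1}\Big)^{1/(2n+m-1)}\qquad\text{as }g\to\infty.\tag{13}$$
*In particular, the controllers (4) attain arbitrarily large rates.*

The construction shields the mode $y$ from the other modes and feeds its velocity back with a large gain. This allows us to assign every coefficient of $f$ other than the two in (8).

**Proof.** The second inequality in (9) gives $\sigma=o(g)$ for positive rates. The first then gives the upper bound in (13). We prove the lower bound in five steps. If $n=1$, all blocks with an index 2 are absent.

*Step 1: a normal form.* Define
$$T=(EP)^{-1},\qquad K_P=K-\Upsilon P^{-1}\Upsilon^\top,\qquad C=T(D_{\tt d}+P^{-1}\Upsilon^\top).$$
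For fixed $P$, choosing $D_{\tt d}$ is equivalent to choosing $C$. A Schur complement in (7) gives
$$F(s)\triangleq\det(T)f(s)=\det(I+sT)\det Z(s),\tag{14}$$
$$Z(s)\triangleq s^2I+sR_{\tt m}+K_P+s\Upsilon(I+sT)^{-1}C.$$

We take $P=(\varepsilon S)^{-1}$, where $S\succ0$ and $\operatorname{tr}(\bar R_{\tt e}S^{-1})=1$. Then $g=1/\varepsilon$, and the controller is admissible for small $\varepsilon>0$. Moreover, $T=\varepsilon T_0$ with $T_0=SE^{-1}$, and $K_P=K-\varepsilon\Upsilon S\Upsilon^\top$.

Since $k$ is simple, there is an orthonormal basis, smooth in $\varepsilon$ near zero, whose first vector is an eigenvector of $K_P$ equal to $y$ at $\varepsilon=0$. In this basis,
$$K_P=\begin{bmatrix}k&0\\0&K_2\end{bmatrix},\quad R_{\tt m}=\begin{bmatrix}r&R_{12}\\R_{21}&R_2\end{bmatrix},\quad\Upsilon=\begin{bmatrix}v^\top\\\Upsilon_2\end{bmatrix},\quad C=[C_1\ \ C_2].$$
The blocks of the first three matrices, including $k$, now depend smoothly on $\varepsilon$. The basis at $\varepsilon=0$ is fixed independently of $S$, and there $K_2$ and $kI-K_2$ are invertible.

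*Step 2: choices at $\varepsilon=0$.* Let $L_2=s^2I+sR_2+K_2$. Assumption 1 says that
$$\begin{bmatrix}sR_{12}&v^\top\\L_2&\Upsilon_2\end{bmatrix}$$
has rank $n$ for every $s$. Taking $s=0$ shows $v\ne0$. Consider any basis $c_0,\dots,c_{m-1}$ of $\mathbb R^m$ with $v^\top c_0=1$ and $v^\top Y=0$, where $Y=[c_1\ \cdots\ c_{m-1}]$. Column operations show that
$$(L_2-s\Upsilon_2c_0R_{12},\ \Upsilon_2Y)\ \text{ is controllable.}\tag{15}$$
If $n\ge2$, this forces $\Upsilon_2Y\neq0$, so some row $\tilde v^\top$ of $\Upsilon_2$ is independent of $v^\top$. If $n=1$, take any $\tilde v$ independent of $v$. Fix $S$ in the cone of Lemma 3.

Write $\mathcal T(z)=(I+zT_0)^{-1}$ and $\Delta(z)=\det(I+zT_0)=\sum_j\Delta_jz^j$. Since $v^\top\mathcal T(z)=\sum_j(-z)^jv_j^\top$, the map $x\mapsto\Delta\,v^\top\mathcal Tx$ is a bijection from $\mathbb R^m$ onto $\Pi_{m-1}$. We can therefore specify the basis by
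$$\Delta(z)\,v^\top\mathcal T(z)\,c_j=z^j,\qquad j=0,\dots,m-1.\tag{16}$$
Setting $z=0$ confirms that $v^\top c_0=1$ and $v^\top Y=0$.

Let $c=-\sum_{j=1}^{m-1}\Delta_{j-1}c_j$. By (16), $v^\top\mathcal T(z)c=-z+O(z^m)$. Hence $v^\top T_0c=1$, and $c$ is orthogonal to $v_0,v_2,\dots,v_{m-1}$. The second basis in Lemma 3 then gives $\tilde v^\top c\ne0$. Thus $b\triangleq\Upsilon_2c\ne0$ if $n\ge2$.

By (15) and Lemma 2(ii), there is a matrix $W$ such that $(\Lambda,b)$ is controllable, where
$$C_2^0=-c_0R_{12}+YW,\qquad\Lambda=s^2I+s\Lambda_1+K_2,\qquad\Lambda_1=R_2+\Upsilon_2C_2^0.$$
We keep $W$ fixed. For small $\varepsilon$, the same formulas define $c_j$, $c$ and $C_2^0$ as smooth functions of $\varepsilon$.

*Step 3: rescaling.* Introduce $a\in\mathbb R^{m-1}$, $\beta\in\mathbb R$, and rows $\gamma,\delta$ of length $n-1$. These are $N-2$ parameters in total. Set
$$C_1=\varepsilon^{-1}(c+Ya)+\beta c_0,\qquad C_2=C_2^0+c\gamma+\varepsilon c_0\delta.\tag{17}$$
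Let $z=\varepsilon s$. Using (16), $\mathcal T=I-zT_0\mathcal T$ and $v^\top C_2=-R_{12}+\varepsilon\delta$, we obtain
$$\begin{aligned}
Z_{11}&=k+s\big(r+\beta/\Delta(z)\big)+s^2\phi(z)/\Delta(z),\\
\varepsilon^{-1}Z_{12}&=s\delta-s^2v^\top T_0\mathcal T(z)C_2,\\
\varepsilon Z_{21}&=s\big(\Upsilon_2\mathcal T(z)(c+Ya+\varepsilon\beta c_0)+\varepsilon R_{21}\big),\\
Z_{22}&=s^2I+s\big(R_2+\Upsilon_2\mathcal T(z)C_2\big)+K_2,
\end{aligned}$$
where
$$\phi(z)=\sum_{j=1}^{m-1}a_jz^{j-1}+\Delta_{m-1}z^{m-1}+\Delta_mz^m.$$

Let $\hat Z(s,z)$ be the matrix formed by these four right sides, with $s$ and $z$ regarded as independent. Then $\det\hat Z(s,\varepsilon s)=\det Z(s)$. Near $z=0$, expand
$$\Delta(z)\det\hat Z(s,z)=\sum_{i=0}^{2n}\sum_{l\ge0}\mu_{i,l}\,s^iz^l.$$
The $\mu_{i,l}$ are smooth in $\varepsilon$ and the parameters, including at $\varepsilon=0$. By (14), $F_j=\sum_{i\le\min\{j,2n\}}\mu_{i,j-i}\,\varepsilon^{j-i}$. Consequently,
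$$\hat F_j\triangleq\varepsilon^{-(j-2n)_+}F_j,\qquad j=1,\dots,N-2,\tag{18}$$
extends smoothly to $\varepsilon=0$. There it equals $\mu_{j,0}$ for $j\le2n$, and $\mu_{2n,j-2n}$ for $j\ge2n$.

*Step 4: the coefficient map at $\varepsilon=0$.* The coefficient of $s^2$ in $\hat Z$ is block upper triangular, with diagonal blocks $\phi/\Delta$ and $I$. Therefore $\sum_l\mu_{2n,l}z^l=\phi(z)$, and
$$(\hat F_{2n},\dots,\hat F_{N-2})=(a_1,\dots,a_{m-1}).\tag{19}$$

Now set $a=0$. Since $m\ge2$, we have $\phi(0)=0$. With $\beta'=r+\beta$ and $h=v^\top T_0C_2^0$,
$$\hat Z(s,0)=\begin{bmatrix}k+s\beta'&s\delta-s^2(h+\gamma)\\sb&\Lambda+sb\gamma\end{bmatrix}.$$
Let $\chi=\det\Lambda$, $w=\operatorname{adj}(\Lambda)b$ and $\delta'=\beta'\gamma-\delta$. The identities $\det(\Lambda+sb\gamma)=\chi+s\gamma w$ and $\operatorname{adj}(\Lambda+sb\gamma)b=w$ give
$$\det\hat Z(s,0)=k\chi+s^3hw+s\big\{\beta'\chi+\big((s^2+k)\gamma+s\delta'\big)w\big\}.$$
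Because $\Lambda w=\chi b$, the term in braces equals
$$(\beta'+\gamma b)\chi+\big(\gamma(kI-K_2)+s(\delta'-\gamma\Lambda_1)\big)w.$$
Here $\chi$ is monic of degree $2n-2$, and $kI-K_2$ is invertible. By Lemma 2(i), this term is a linear bijection from the triples $(\beta',\gamma,\delta')$ onto $\Pi_{2n-2}$. For $n=1$, it is simply $\beta'$.

It follows that, at $a=0$, the map $(\beta,\gamma,\delta)\mapsto(\hat F_1,\dots,\hat F_{2n-1})$ is a diffeomorphism onto $\mathbb R^{2n-1}$. Together with (19), this shows that $(\hat F_1,\dots,\hat F_{N-2})$ has a zero where its Jacobian in the parameters is block triangular and invertible. By the implicit function theorem, there is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, the coefficients (18) can be given any values of modulus less than $\varepsilon_0$.

*Step 5: assigning the extremal polynomial.* By (8), whatever $D_{\tt d}$ is,
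$$f_{N-1}=\theta\triangleq g+\tau,\qquad f_0\sim\kappa\det(ES^{-1})\,g^m.$$
Since $m<N$, for large $g$ there is a unique $\sigma\in(0,\theta/N)$ with $\psi_\theta(\sigma)=f_0$. The bound $\psi_\theta(\sigma)\ge\theta\sigma^{N-1}/N$ gives $\sigma=o(g)$, and hence
$$\sigma^{N-1}\sim\kappa\det(ES^{-1})\,g^{m-1}.\tag{20}$$

The polynomial $f^{\sigma,\theta}$ in (2) has the required coefficients $f_0$ and $f_{N-1}$. Note that $\det(T)f_0\to\kappa$. By (1) and (20), the values of (18) corresponding to $f^{\sigma,\theta}$ are $O(g^{e_j})$, where
$$e_j=(j-2n)_+-\frac{j(m-1)}{N-1}.$$
For $1\le j\le2n$, we have $e_j<0$ because $m\ge2$. For $2n<j\le N-2$, we have $e_j=2n\big(\frac j{N-1}-1\big)<0$. All these values tend to zero, so Step 4 provides $D_{\tt d}$ with $f=f^{\sigma,\theta}$ for every sufficiently large $g$.

By Lemma 3, $S$ can be chosen arbitrarily close to $m\bar R_{\tt e}$. The constant in (20) then approaches $\kappa_{\tt e}/m^m$, which proves (13). $\square$

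**Remark 4.** The construction uses $D_{\tt d}=O(g^2)$. By Proposition 2, it violates (6) for large $g$. Local exponential stability follows from linearization. We do not claim that these controllers pass the contraction test of [1], nor that their regions of attraction are uniform in $g$.

### 5.2 Adjustable electrical damping

If $\bar R_{\tt e}$ is also a design parameter, the problem can be solved exactly at every gain for the following class.

**Assumption 2.** $J_{\tt e}=0$, and $(L,\Upsilon\nu)$ is controllable for some $\nu\in\mathbb R^m$.

**Theorem 4.** *Let $m\ge2$ and let Assumption 2 hold. A real monic polynomial $f$ of degree $N$ is the characteristic polynomial of an admissible controller, for some $\bar R_{\tt e}\succ0$, if and only if*
$$f_{N-1}>\tau,\qquad0<f_0<\kappa\Big(\frac{f_{N-1}-\tau}{m}\Big)^m.\tag{21}$$
*Consequently, for every $g>0$, the supremum of the rates at gain $g$ is the largest $\sigma\in(0,(g+\tau)/N]$ with $\psi_{g+\tau}(\sigma)\le\kappa(g/m)^m$.*

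**Proof.** Necessity follows from (8) and the strict form of (11).

For sufficiency, consider the connected set of vectors $0<a_1<\dots<a_m$ with sum $g=f_{N-1}-\tau$. On it, the product takes every value in $(0,(g/m)^m)$. Choose such a vector with product $f_0/\kappa$.

Let $A=\operatorname{diag}(a_j)$ and $X=\nu\mathbf 1^\top+\varepsilon I$, which is invertible for small $\varepsilon>0$. Set
$$\bar R_{\tt e}=\varepsilon XX^\top,\qquad P=\varepsilon^{-1}X^{-\top}AX^{-1},\qquad D_{\tt d}=XC.$$
Admissibility reads $A\succ\varepsilon X^\top\Upsilon^\top K^{-1}\Upsilon X$. It holds for small $\varepsilon$, uniformly near the chosen $a$. After conjugation by $\operatorname{diag}(I,X)$, the polynomial (7) becomes
$$\det\begin{bmatrix}L&\Upsilon X\\\varepsilon X^\top\Upsilon^\top-sC&sI+A\end{bmatrix},$$
which depends polynomially on $(\varepsilon,a,C)$. At $\varepsilon=0$, it equals
$$\alpha\det L+s\sum_{j=1}^m\frac{\alpha}{s+a_j}\,C_jw,\tag{22}$$
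where $\alpha=\prod_j(s+a_j)$, $w=\operatorname{adj}(L)\Upsilon\nu$, and $C_j$ is the $j$th row of $C$.

The polynomials $\alpha/(s+a_j)$ form a basis of $\Pi_{m-1}$. By Lemma 2(i) and $m\ge2$, the sum in (22) ranges over
$$\sum_{l=0}^{m-2}s^l\,\Pi_{2n-1}=\Pi_{N-3}.$$
Thus $C$ assigns the coefficients of $s,\dots,s^{N-2}$ through a surjective affine map. The other two coefficients are $\kappa\prod a_j$ and $\tau+\sum a_j$. They do not depend on $C$, and their gradients in $a$ are independent because $a_1\ne a_2$.

Hence $f$ is attained at $\varepsilon=0$, at a point where the coefficient map is a submersion in $(a,C)$. By the implicit function theorem, it is attained for small $\varepsilon>0$. The last statement follows from Lemma 1 and the polynomials (2). $\square$

This construction uses a small $\bar R_{\tt e}$. It respects $K_{\tt e}\succeq0$ when $R_{\tt e}=0$, and otherwise cancels part of the natural electrical damping.

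## 6. Examples

The first two examples use the parameters of [1]. The numbers are rounded evaluations of the formulas above.

### 6.1 Micro-electromechanical optical switch

At $q_{\tt d}=3\times10^{-5}$, we have $M=2.35\times10^{-9}$ and $K\approx1.073$. Thus $\omega\approx2.14\times10^4\ \mathrm s^{-1}$ and $\zeta\approx0.0055$.

The value $\bar R_{\tt e}=R_{\tt e}=0.01$ gives $\varrho\approx1.7\times10^5$. By (12), the supremum of the rates over all admissible $\Phi$, all $D_{\tt d}$ and all $K_{\tt e}\ge0$ is exactly $\omega$. The regulation tuning of [1], with $D_{\tt d}=-1$, gives $\sigma\approx0.25\,\omega$. It can therefore be improved by a factor of about four and no further.

If $\bar R_{\tt e}$ may be lowered freely, the best rates are about $0.583\,\omega$ without coupled damping and $1.730\,\omega$ with it.

### 6.2 Magnetic levitation system

We take $R_{\tt m}=0$ and the pair $(\Gamma,\varphi)$ used in [1]. Remark 2 gives $K\approx1.255$ and $\omega\approx3.86\ \mathrm s^{-1}$. For the two values $\bar R_{\tt e}=0.82$ and $2.82$ considered there, (12) gives $6.38$ and $5.33\ \mathrm s^{-1}$ at a constant reference. Condition (6) forces $D_{\tt d}=0$, which limits the rate to $\omega/\sqrt3\approx2.23\ \mathrm s^{-1}$.

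Replacing $(\Gamma,\varphi)$ by $(\lambda\Gamma,\varphi/\lambda)$ multiplies $\omega$ by $\sqrt\lambda$. Thus the limit can be moved by changing the interconnection, but not by tuning the coupled damping.

### 6.3 Two identical actuators

This example shows that controllability cannot replace Assumption 1 in Theorem 3. Let $n=m=2$, $M=K=\Upsilon=\bar R_{\tt e}=I$, $J_{\tt e}=0$ and $R_{\tt m}=\rho I$ with $\rho\ge0$. The pair $(L,\Upsilon)$ is controllable, but $K$ has no simple eigenvalue.

With $B=P-I\succ0$, $\mu=1+\rho$ and $C=I+\rho P+D_{\tt d}$,
$$f=\det\big(s^3I+s^2(B+\mu I)+sC+B\big).$$
Expanding the determinant gives
$$f_0=\det B,\qquad f_3=f_1+\operatorname{tr}B+\mu\operatorname{tr}C,\qquad f_4=\det(B+\mu I)+\operatorname{tr}C.$$
Therefore
$$f_1+\mu f_4-f_3=\mu f_0+(\mu^2-1)\operatorname{tr}B+\mu^3>\mu f_0.$$
If $\sigma>0$, then (1) yields $1<6/\sigma+15/\sigma^4$. Hence $\sigma<6.1$ for all admissible $P$ and all $D_{\tt d}$.

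## 7. Concluding Remarks

For the static energy-shaping controllers studied here, the benefit of coupled damping depends on the number of electrical states. With one state, the natural frequencies impose a sharp limit on the local rate. With two or more, and for almost all plants, the best rate grows with the electrical gain according to (13), while the tunings that preserve the pH structure remain bounded. We have not classified the exceptional plants that retain a limit, and we have not quantified the regions of attraction of the fast controllers.

## References

[1] N. Javanmardi, P. Borja, M. J. Yazdanpanah, J. M. A. Scherpen. Energy-based control approaches for weakly coupled electromechanical systems. arXiv:2407.08646, 2024.

[2] P. Borja, C. Della Santina, A. Dabiri. On the role of coupled damping and gyroscopic forces in the stability and performance of mechanical systems. *IEEE Control Systems Letters*, 6, 2022.

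[3] C. Chan-Zheng, P. Borja, J. M. A. Scherpen. Tuning rules for a class of passivity-based controllers for mechanical systems. arXiv:2009.03055, 2020.

[4] A. Yaghmaei, M. J. Yazdanpanah. Trajectory tracking for a class of contractive port Hamiltonian systems. *Automatica*, 83, 2017.

[5] N. Barabanov, R. Ortega, A. Pyrkin. On contraction of time-varying port-Hamiltonian systems. *Systems & Control Letters*, 133, 2019.

[6] R. Shima, F. Bullo. Absolute contractivity of dissipative Hamiltonian systems. arXiv:2612.30025, 2026.

[7] P. Freitas, P. Lancaster. On the optimal value of the spectral abscissa for a system of linear oscillators. *SIAM Journal on Matrix Analysis and Applications*, 21, 1999.

[8] M. D. Arnold, O. V. Gendelman, V. Zharnitsky. Critical damping in linear system with two degrees of freedom: surprises and pitfalls. arXiv:2608.08656, 2026.

[9] D. Henrion, M. L. Overton. Maximizing the closed loop asymptotic decay rate for the two-mass-spring control problem. arXiv:math/0603681, 2006.

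[10] V. D. Blondel, M. Gürbüzbalaban, A. Megretski, M. L. Overton. Explicit solutions for root optimization of a polynomial family with one affine constraint. *IEEE Transactions on Automatic Control*, 57, 2012.

[11] P. Bisegna, G. Caruso, F. Maceri. On the choice of the shunt circuit for single-mode vibration damping of piezoactuated structures. Book chapter, Springer.

[12] E. B. Davies, B. Simon. Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. *Journal of Approximation Theory*, 141, 2006. arXiv:math/0603098.

[13] J. Leventides, N. Karcanias. Global asymptotic linearisation of the pole placement map: a closed-form solution for the constant output feedback problem. *Automatica*, 31, 1995.

[14] X. Wang. Grassmannian, central projection, and output feedback pole assignment of linear systems. *IEEE Transactions on Automatic Control*, 41, 1996.

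[15] F. M. Brasch, J. B. Pearson. Pole placement using dynamic compensators. *IEEE Transactions on Automatic Control*, 15, 1970.

[16] E. J. Davison, S. H. Wang. Properties of linear time-invariant multivariable systems subject to arbitrary output and state feedback. *IEEE Transactions on Automatic Control*, 18, 1973.
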